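# A Worst-Case Optimal Universal Generator for T-concave Distributions with Known C.D.F. at the Mode

Claude

*Autonomous unpublished manuscript*

We determine how many density evaluations an exact universal generator for T-concave distributions, $T(y)=-1/\sqrt y$, needs in the worst case. The mode, the density at the mode and the area below the density are given. If the c.d.f. at the mode is also known, two further evaluations always suffice. No algorithm manages with one, even for log-concave densities. The same holds for discrete distributions. If the c.d.f. at the mode is unknown, four further evaluations suffice in the continuous case. Counting the mode, this reduces the 16 evaluations of Devroye's recent generator for log-concave densities to 5. For $n$ different T-concave densities, each with known c.d.f. at the mode, the least total number of further evaluations lies between $(1+\delta)n$ and $\lceil 1.71\,n\rceil$, for an absolute constant $\delta>0$.

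Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: universal method, ratio-of-uniforms method, acceptance-complement method, lower bounds, log-concave distributions, T-concave distributions

## 1. INTRODUCTION

When the parameters of a distribution change at every call, a universal generator cannot reuse a table. The number of density evaluations for a single variate is then a natural measure of its cost. Following Devroye [1984], Leydold [2001] avoids almost all setup by using one hat and one squeeze for all *T-concave* densities, that is, those for which $-1/\sqrt f$ is concave. This class contains the log-concave densities. On one side of the mode, after scaling, his bounds are as follows.

**Theorem 1** (Leydold [2001], theorems 4, 5 and 7). *Let $f$ be a T-concave probability density on $[0,\infty)$ with mode $0$ and $f(0)=1$. Then $s\le f\le h$, where*
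$$h(x)=\min(1,x^{-2}),\qquad s(x)=(1+x)^{-2}\,\mathbf 1_{[0,1)}(x).\tag{1}$$
*The areas below $h$ and $s$ are $2$ and $1/2$.*

*Remark 1.* The resulting generator uses $3/2$ evaluations on average when the c.d.f. at the mode is known. Otherwise it uses $4$. The number in a single run is unbounded. Leydold observes that neither bound in (1) can be tightened, but this does not limit algorithms of other kinds.

A bounded number of evaluations can be obtained from the acceptance-complement method.

**Theorem 2** (Kronmal and Peterson [1981]; in this form Devroye [2026], §2). *Let $0\le s\le f\le h$, where $f$ is a probability density and $s,h$ are known. If $\int(h-s)\le1$, a variate with density $f$ can be generated with at most one evaluation of $f$.*

*Remark 2.* Theorem 2 does not apply to (1), where $\int(h-s)=3/2$. Devroye [2026] meets its condition for log-concave densities with known mode by tabulating $f$ at 15 points, including the mode. This gives a universal generator with bounded running time and 16 evaluations. He also indicates extensions to unimodal densities with known tail bounds. Greaves [2026] gives loop-free generators for particular families.

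In this paper we ask for the least worst-case number of evaluations over all exact algorithms. With the c.d.f. at the mode known, it is two (corollary 7 and theorem 11). For the lower bound we prove a converse of theorem 2 for each of the usual concavity classes: one evaluation suffices only if the area between the optimal hat and the optimal squeeze is at most 1. For log-concave densities this area is
$$\pi^2/6-1+1/e=1.0128\ldots$$
We also give bounds for an unknown c.d.f. at the mode (theorem 8) and for several densities that share a budget (theorems 9 and 10).

Earlier lower bounds for univariate sampling [Chewi et al. 2022a; 2022b] concern growth with a condition number or the size of the support. Ours come from the identities that exactness imposes on a generator.

## 2. CONTINUOUS DISTRIBUTIONS

### 2.1 The model

A generator receives the mode $\mu$, the value $f(\mu)$, the area $\int f$ and, optionally, the c.d.f. $F(\mu)$. It may evaluate $f$ at points that depend on random numbers and on earlier answers. All other measurable operations are free. Its output must have density exactly $f/\int f$ for every $f$ in the class. It *uses $k$ evaluations* if no run makes more than $k$. The given value $f(\mu)$ is not counted.

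For $c>-1$ put $e_c(w)=(1-cw)_+^{1/c}$, with $e_0(w)=e^{-w}$ and $e_c(\infty)=0$. Let $\mathcal F_c$ be the class of probability densities $f=e_c(w)$ on $[0,\infty)$, where $w:[0,\infty)\to[0,\infty]$ is convex and $w(0)=0$. These are the $T_c$-concave densities of Hörmann [1995] with mode $0$ and $f(0)=1$. The classes shrink as $c$ grows. Log-concavity is $c=0$ and T-concavity is $c=-1/2$.

If $F(\mu)$ is known, we can choose a side of the mode with the correct probability and rescale that side to a member of $\mathcal F_c$. Conversely, $\mathcal F_c$ is itself a case with $F(\mu)=0$. Thus sampling with known $F(\mu)$ is equivalent to sampling from $\mathcal F_c$.

### 2.2 A generator with two evaluations

Since the area is known, we know the probability that a rejection loop is still running after $k$ trials. We can stop the loop there and charge this probability to the squeeze.

**Lemma 3.** *Let $0\le s\le f\le h$ with $s,h$ known, $\int f=1$, $\int s=\sigma$ and $\int h=H$. If*
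$$H\le 1+\sigma^{1/k}+\sigma^{2/k}+\dots+\sigma,\tag{2}$$
*then $k$ evaluations suffice, and their expected number is $H-\sigma$.*

*Proof.* We may assume $\sigma<1$. A *trial* draws a uniform point between the graphs of $s$ and $h$, and succeeds if the point lies below $f$. It succeeds with probability $\alpha=(1-\sigma)/(H-\sigma)$, and its abscissa then has density $(f-s)/(1-\sigma)$. Summing the geometric series shows that (2) is equivalent to $(1-\alpha)^k\le\sigma$. Hence
$$\theta=\frac{1-\sigma}{1-(1-\alpha)^k}\le1.$$
With probability $\theta$, run up to $k$ trials and return the first success. This contributes $f-s$ to the output density. The remaining cases have total probability $\sigma$, and in these we return a variate with density $s/\sigma$. The expected number of trials is $(1-\sigma)/\alpha=H-\sigma$. ∎

For $k=1$ this is theorem 2. For larger $k$ it applies the same complement idea to a truncated loop.

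The bounds (1) satisfy (2) with $k=2$, and give $\alpha=1/3$ and $\theta=9/10$. In the ratio-of-uniforms plane, $h$ corresponds to the unit square $\mathcal R$, and $s$ to the triangle $\mathcal S$ with vertices $(0,0)$, $(0,1)$ and $(\frac12,\frac12)$. We obtain the following algorithm.

**Algorithm SROU2**

```
Require: T-concave f, area ∫f, mode μ, f(μ), F(μ)
   /* Setup */
1: With probability F(μ) set d ← −F(μ), otherwise d ← 1 − F(μ).
2: d ← d (∫f)/f(μ).
   /* Generator */
3: with probability 9/10 do, at most twice,
4:     Generate (V,U) uniformly on R \ S.
5:     X ← μ + d V/U.
6:     if U² f(μ) ≤ f(X) then return X.
7: Generate (V,U) uniformly on S.
8: return μ + d V/U.
```

**Theorem 4.** *Algorithm SROU2 is exact for every T-concave density. It uses two evaluations, and $3/2$ on average.*

*Remark 3.* Steps 4 and 7 need no loop. For independent uniform $U_1,U_2$, the point $(V,U)=\frac12(|U_1-U_2|,\,U_1+U_2)$ is uniform on $\mathcal S$. A random choice among $(U,V)$, $(1-V,U)$ and $(U,1-V)$ is then uniform on $\mathcal R\setminus\mathcal S$.

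### 2.3 The optimal hat and squeeze

The lower bound needs the exact range of $f(x)$ over $\mathcal F_c$. The hat below is due to Devroye [1984] for $c=0$, and $c=-1/2$ gives theorem 1. Universal bounds for other $c$ appear in Leydold [2003]. We include a proof because we also need smooth densities that fill this range.

For $a\ge0$ with $e_c(a)>0$, let $m(a)=\int_0^1e_c(at)\,dt$. This function is continuous and strictly decreasing, with $m(0)=1$. Define
$$h_c=1\text{ on }[0,1],\qquad h_c(1/m(a))=e_c(a),$$
and $h_c=0$ at any remaining points. Define
$$s_c(x)=e_c\big(x/(1+c)\big)\,\mathbf 1_{[0,1)}(x).$$
For real $a\ge0$ and $r\ge2$ put
$$w_{a,r}(t)=at+t^r,\qquad m_{a,r}=\int_0^\infty e_c(w_{a,r}(t))\,dt,\qquad f_{a,r}(x)=e_c\big(w_{a,r}(m_{a,r}x)\big).\tag{3}$$
Then $f_{a,r}\in\mathcal F_c$.

**Lemma 5.** *Every $f\in\mathcal F_c$ satisfies $s_c\le f\le h_c$. Every point of*
$$\Omega=\{(x,y):x>0,\ x\ne1,\ s_c(x)<y<h_c(x)\}$$
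*lies on the graph of some $f_{a,r}$. Moreover,*
$$G(c):=\int(h_c-s_c)=\sum_{j\ge1}\frac1{j\,(j+(j-1)c)}-1+(1+c)^{-(1+c)/c},\tag{4}$$
*where the last term is $1/e$ for $c=0$.*

*Proof.* We use $\int_a^\infty e_c=e_c(a)^{1+c}/(1+c)$.

If $f(x)=e_c(a)>0$, convexity gives $f(tx)\ge e_c(at)$ for $0\le t\le1$. Hence $x\,m(a)\le1$. As $h_c$ is nonincreasing, $f(x)\le h_c(x)$.

For the squeeze, note that $w$ is finite on $[0,1)$, since $f\le1$ has area 1. Let $0<x<1$ and $w(x)>0$. A supporting line of $w$ at $x$ vanishes at some $t_0\in[0,x)$. Therefore
$$1\le t_0+\frac{x-t_0}{(1+c)\,w(x)}.$$
Since $x<1$, this forces $(1+c)w(x)<1$. The right side is then largest at $t_0=0$, so $w(x)\le x/(1+c)$.

For fixed $x$, the value $f_{a,r}(x)$ is continuous in $(a,r)$, so its range is an interval. As $r\to\infty$, it tends to $e_c(a\,m(a)x)$ if $x\,m(a)<1$, and to $0$ if $x\,m(a)>1$.

- For $x<1$, the choice $a=0$ gives the limit $1$. Taking instead $r=2$ and $a\to\infty$ gives $a\,m_{a,2}\to1/(1+c)$, and hence the limit $s_c(x)$.
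- For $x=1/m(a_0)>1$, the choice $a=0$ gives the limit $0$. The limits for $a>a_0$ tend to $h_c(x)$ as $a\downarrow a_0$.

This proves the second claim. Finally, $\int s_c=1-(1+c)^{-(1+c)/c}$, and integration over the levels $y=e_c(a)$ gives
$$\int h_c=\frac{1+c}{c}\int_0^1\frac{1-y^c}{1-y^{1+c}}\,dy,$$
with $(1-y^c)/c$ read as $-\log y$ for $c=0$. Expanding the denominator in a geometric series gives (4). ∎

The function $G$ is continuous and strictly decreasing, with
$$G(-\tfrac12)=\tfrac32,\qquad G(0)=1.0128\ldots,\qquad G(1)=2\log2-\tfrac34<1.$$
Let $c^*>0$ be the root of $G(c)=1$. Numerically, $c^*\approx0.0207$.

### 2.4 Generators with one evaluation

One value of a T-concave density carries information about all its other values. A generator may use this information, and it may return a point far from the one it evaluated. The next theorem shows that this freedom does not help.

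**Theorem 6.** *Let $c>-1$. A generator for $\mathcal F_c$ that uses one evaluation must make that evaluation with probability at least $G(c)$. Such a generator exists if and only if $G(c)\le1$.*

*Proof.* Existence for $G(c)\le1$ follows from theorem 2 and lemma 5.

Now take any such generator. Let $q$ be the subprobability distribution of the evaluation point, and let $\rho$ be the density of its absolutely continuous part. Let $K(x,y;\cdot)$ be the output distribution after the answer $y$ at $x$. Let $K_0$ be the contribution of the runs without an evaluation. Exactness means that
$$K_0(E)+\int K(x,f(x);E)\,q(dx)=\int_Ef\tag{5}$$
for all $f\in\mathcal F_c$ and all Borel sets $E$.

Put $\pi(x,y)=K(x,y;\{x\})$, the probability of returning the evaluated point. We show that, for almost every $x$,
$$\rho(x)\,\pi(x,y)-y\quad\text{is a.e. constant in }y\in(s_c(x),h_c(x)).\tag{6}$$
Since $0\le\pi\le1$, this gives $\rho\ge h_c-s_c$ almost everywhere, which proves the theorem.

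Fix $(x_0,y_0)\in\Omega$ and a density $f=f_{a,r}$ through it. Choose a compact interval $J\subset(0,\infty)$, with $x_0$ in its interior, on which $f>0$. On $J$ the second derivative of $e_c^{-1}(f)$ is positive. Hence $f+\zeta\in\mathcal F_c$ whenever $\zeta$ is smooth, is supported in $J$, has integral zero and is small enough in $C^2$.

Choose a smaller open interval $I\ni x_0$ and a smooth $\chi$, supported in $J$, with $\chi=1$ on $I$ and $\int\chi=0$. There is a $t_0>0$ such that, for every $\eta\in C_c^\infty(I)$ with $\int\eta=0$,
$$f+t\chi+\varepsilon\eta\in\mathcal F_c\qquad\text{for }|t|\le t_0\text{ and all small }|\varepsilon|.$$

The kernel $K$ is only measurable, so we average over $t$ before differentiating. Let $k\in C_c^\infty(-t_0,t_0)$ and $\bar k=\int k$. Subtract (5) for $f+t\chi$ from (5) for $f+t\chi+\varepsilon\eta$, multiply by $k(t)$ and integrate. After a shift of $t$ we get
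$$\int_I\int\big[k(t-\varepsilon\eta(x))-k(t)\big]\,K(x,f(x)+t;E)\,dt\,q(dx)=\varepsilon\bar k\int_E\eta.$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Dominated convergence gives
$$\int_I\eta(x)\,L(x;E)\,q(dx)=\bar k\int_E\eta,\qquad L(x;\cdot)=-\int k'(t)\,K(x,f(x)+t;\cdot)\,dt.$$

A signed measure on $I$ that annihilates all test functions of integral zero is a multiple of Lebesgue measure (the lemma of du Bois-Reymond). Taking absolutely continuous parts, we see that
$$\bar k\,\mathbf 1_E(x)-\rho(x)L(x;E)$$
is a.e. constant on $I$. Apply this to the countably many intervals $E$ with rational endpoints. It follows that the finite signed measure $\bar k\,\delta_x-\rho(x)L(x;\cdot)$ is one and the same measure for almost all $x\in I$.

That measure has at most countably many atoms. Hence $\rho(x)L(x;\{x\})=\bar k$ for almost all $x\in I$. Equivalently,
$$\int k'(t)\,\big[\rho(x)\,\pi(x,f(x)+t)-f(x)-t\big]\,dt=0.$$
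Let $k$ run through a countable $C^1$-dense set. Then, for almost all $x\in I$, the function in (6) is a.e. constant on $|y-f(x)|<t_0$.

Countably many neighborhoods of this kind cover $\Omega$. So for almost every $x$ the function in (6) is locally a.e. constant on an interval, which proves (6). ∎

Theorems 4 and 6 together give the exact count.

**Corollary 7.** *Let $F(\mu)$ be known. The least number of evaluations for $T_c$-concave densities is two for $-1/2\le c<c^*$ and one for $c\ge c^*$. In particular, SROU2 is worst-case optimal both for T-concave and for log-concave densities.*

### 2.5 Unknown c.d.f. at the mode

Without $F(\mu)$ there is no universal squeeze. Two evaluations at mirrored points supply bounds that are good enough for lemma 3.

**Theorem 8.** *Four evaluations suffice for all T-concave densities when $F(\mu)$ is unknown.*

*Proof.* Normalize so that $\mu=0$ and $f(0)=\int f=1$. Evaluate $u_\pm=\sqrt{f(\pm1/2)}$, and put $\sigma=(u_++u_-)/2$ and $D=1-\sigma$. We construct a hat and a squeeze on the right side, writing $u=u_+$. The left side is treated in the same way.

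On $[0,\frac12]$ use the hat $1$. If $u=0$, use the squeeze $0$ and no tail. Otherwise let
$$\ell(x)=\big(1+2x(1-u)/u\big)^{-2}.$$
By convexity of $f^{-1/2}$, we have $f\ge\ell$ on $[0,\frac12]$ and $f\le\ell$ beyond. The restriction of $\ell$ to $[0,\frac12]$ is our squeeze. It has area $u/2$, so the two squeezes have total area $\sigma$.

Integrating the chord bound between $\frac12$ and $x>\frac12$ gives
$$D\ge\int_{1/2}^xf\ge(x-\tfrac12)\,u\sqrt{f(x)}.$$
Hence $\min\{\ell(x),\,D^2u^{-2}(x-\frac12)^{-2}\}$ is a hat on the tail. Put
$$\tau(u)=\int_{1/2}^\infty\ell=\frac{u^2}{2(1-u)},\qquad\tau(1)=\infty.$$
Direct integration shows that the tail hat has area
$$A(u)=2d-d^2/\tau(u),\qquad d=\min(D,\tau(u)).$$
We set $A(0)=0$. Clearly $A(u)\le\tau(u)$ and $A(u)\le2D$.

Write $d=uz$. From $d\le1-u/2$ we get $(1-u)/u\ge z-\frac12$. Thus
$$\frac{A(u)}u=2z-2z^2\,\frac{1-u}u\le2z+z^2-2z^3<\frac{11}9,\tag{7}$$
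because the maximum of the cubic on $z\ge0$ is $1.2198\ldots$, attained at $z=(1+\sqrt{13})/6$.

The whole hat has area $1+\Sigma$, where $\Sigma=A(u_+)+A(u_-)$. By lemma 3, two more evaluations suffice if $\Sigma\le\sigma+\sqrt\sigma$. Assume $u_+\ge u_-$.

1. If $u_+\le2/3$, then $\tau(u_\pm)\le u_\pm$. Hence $\Sigma\le2\sigma\le\sigma+\sqrt\sigma$.
2. If $\sigma\ge2/3$, then $\Sigma\le4D\le2\sigma$.
3. If $\sigma\le7/15$, then (7) gives $\Sigma\le22\sigma/9$. This is at most $\sigma+\sqrt\sigma$, since $7/15<(9/13)^2$.
4. Otherwise $7/15<\sigma<2/3$ and $u_-<2\sigma-\frac23$. Hence $\Sigma\le2(1-\sigma)+\tau(2\sigma-\frac23)$. This bound is convex in $\sigma$, while $\sigma+\sqrt\sigma$ is concave, so it is enough to compare them at the endpoints. At $\sigma=7/15$ the bound is $184/165<17/15<\sigma+\sqrt\sigma$. At $\sigma=2/3$ it equals $2\sigma$. ∎

*Remark 4.* In the ratio-of-uniforms plane, the squeeze consists of at most two triangles, and the region between hat and squeeze of at most six. The whole generator therefore runs in bounded time.

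### 2.6 The changing parameter case

Let $f_1,\dots,f_n\in\mathcal F_{-1/2}$ be given by separate black boxes, all available at once. We want independent variates $X_i$ with densities $f_i$. Let $N(n)$ be the least total number of evaluations that suffices in every run. Although $N(1)=2$, the densities can share a budget smaller than $2n$.

**Theorem 9.** *We have*
$$N(n)\le B_n:=\Big\lceil n\,\frac{\log2}{\log(3/2)}\Big\rceil\le\lceil1.71\,n\rceil.$$
*Among generators that are exact for all $n$-tuples of probability densities between the bounds (1), the least possible budget is exactly $B_n$.*

*Proof.* First, $\mathrm{Bin}(B_n,\frac13)$ is stochastically larger than $\mathrm{Bin}(n,\frac12)$. This is a case of a theorem of Klenke and Mattner [2010], and an occupancy coupling proves it. Throw a Poisson number of balls, with mean $n\log2$, into boxes. With $n$ boxes, the number occupied is $\mathrm{Bin}(n,\frac12)$. With $B_n$ boxes it is $\mathrm{Bin}(B_n,1-2^{-n/B_n})$, and $1-2^{-n/B_n}\le\frac13$. Whenever the two counts agree, the next ball is at least as likely to find an empty box in the larger system. So the counts can be coupled in order.

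Put the densities in uniformly random order. Run the trials of lemma 3 with the bounds (1), and move to the next density after each success. Stop after $n$ successes or $B_n$ trials. The number $S$ of successes has the law of $\min(n,\mathrm{Bin}(B_n,\frac13))$, whatever the densities and their order.

Using only $S$ and a new uniform number, draw $S'\le S$ with law $\mathrm{Bin}(n,\frac12)$ by the quantile coupling. Keep the first $S'$ accepted points. Draw all other outputs independently from the density $2s$. The kept indices form a uniformly random subset of $\{1,\dots,n\}$. Given this subset, the outputs are independent, with densities $2(f_i-s)$ inside it and $2s$ outside. Averaging over subsets gives the joint density $\prod f_i$.

For the lower bound we use the familiar event that every evaluation misses (cf. Block and Polyanskiy [2023]). Suppose the budget $B$ suffices. Split $[0,\infty)$ into $3m$ intervals with equal $\int(h-s)$. For each $i$ independently, mark $m$ of them at random. Let $f_i=h$ on the marked intervals and $f_i=s$ elsewhere. Each $f_i$ has area 1. By exactness, the probability that no $X_i$ lies in an interval marked for $i$ is $3^{-n}$.

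Now simulate the generator with the answer $s(x)$ to every evaluation. It names at most $B+n$ points, counting outputs, independently of the marks. For large $m$, all these points miss their marked intervals with probability at least $\big((2m-B-n)/(3m)\big)^{B+n}$. In that event the real run agrees with the simulation. Letting $m\to\infty$ gives $(2/3)^{B+n}\le3^{-n}$, that is, $B\ge B_n$. ∎

The densities in this lower bound are not T-concave. We now show that even a generator which exploits T-concavity cannot approach one evaluation per variate. The last step of the proof follows the pattern of direct product arguments in query complexity [Shaltiel 2003; Drucker 2012].

**Theorem 10.** *There is a $\delta>0$ such that $N(n)\ge(1+\delta)n$ for all $n\ge1$.*

*Proof.* We construct a random density and a score. An exact output has mean score greater than 1, whereas one evaluation can account for at most 1. Almost all of the score comes from the tail of $h$, which has area 1.

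*The densities.* Choose distinct $f_0^+,f_0^-\in\mathcal F_{-1/2}$ that are positive on $[0,\infty)$ and agree outside $J=[0.6,0.9]$. Small smooth perturbations of a density (3) will do. Put $\gamma_0=\frac12\int|f_0^+-f_0^-|>0$. Fix $1<t_0<t_1$ and $\beta>0$ such that
$$\frac{1/t_0-1/t_1}{(1+\beta t_1)^2}>1-\gamma_0,\qquad\int_0^{t_0}(1+\beta x^2)^{-2}\,dx>1.\tag{8}$$

Split $[t_0,t_1)$ into $m$ equal cells $C_j=[z_{j-1},z_j)$. By the intermediate value theorem there is an $a_j\in[0,1-1/z_j]$ for which
$$\varphi_j(x)=(1+a_jx+\beta x^2)^{-2}$$
has area 1 on $[0,z_j)$. Put $\gamma_j=\int_{C_j}\varphi_j$. On $C_j$ we have $\varphi_j\ge z_j^{-2}(1+\beta t_1)^{-2}$. So (8) gives, for large $m$,
$$\gamma:=\gamma_0+\gamma_1+\dots+\gamma_m>1.$$

Let $I=[0.2,0.3]$. Take a smooth $\chi$, supported in $[0.1,0.5]$, with $\chi=1$ on $I$ and $\int\chi=0$. Take a smooth $\eta\ge0$, supported in $I$, with $\int\eta=1$. For $1\le j\le m$ define
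$$f_j^+=\varphi_j\mathbf 1_{[0,z_j)}+b\chi,\qquad f_j^-=\varphi_j\mathbf 1_{[0,z_{j-1})}+b\chi+\gamma_j\eta.$$
Both have area 1. We have $(\varphi_j^{-1/2})''=2\beta$ and $a_j\in[0,1]$. So there is a $b_0>0$, independent of $j$ and $m$, such that both belong to $\mathcal F_{-1/2}$ whenever $|b|\le b_0$ and $\gamma_j\le b_0$.

Let $b$ be random, with a density $k$ that is Lipschitz on $\mathbb R$ and supported in $[-b_0,b_0]$. Fix $m$ so large that $\gamma>1$ and, for all $j\ge1$,
$$\gamma_j\le b_0,\qquad\gamma_j\,\mathrm{Lip}(k)\,\max\eta\le1.\tag{9}$$
Independently of $b$, draw a label $\Lambda=(j,\pm)$ uniformly from the $M=2m+2$ possibilities, and set $f=f_j^\pm$.

*The score.* Put $\omega_0=\frac12\operatorname{sign}(f_0^+-f_0^-)$, and $\omega_j=\mathbf 1_{C_j}$ for $j\ge1$. These functions have disjoint supports. Define
$$\psi\big((j,\pm),z\big)=\pm M\,\omega_j(z).$$
Then $|\psi|\le M$, and $\mathrm E\,\psi(\Lambda,z)=0$ for every fixed $z$. If $X$ is drawn from $f$, then $\mathrm E\,\psi(\Lambda,X)=\gamma$.

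*One evaluation.* Let $P_{j,x}^\pm$ be the law of $f_j^\pm(x)$, and let $P_x$ be the law of $f(x)$. By Bayes' formula,
$$\mathrm E\big[\psi(\Lambda,z)\mid f(x)=y\big]=\sum_j\omega_j(z)\,r_j(x,y),\qquad r_j(x,\cdot)=\frac{d(P_{j,x}^+-P_{j,x}^-)}{dP_x}.$$
If $x\in C_j$ and $y=0$, then $f$ vanishes on all of $C_j$, so an exact output almost surely avoids $C_j$. Let $\kappa(x,y)$ be the maximum of $\|\omega_j\|_\infty|r_j(x,y)|$ over $j$, leaving out the index $j$ in this situation. We claim that
$$\int\kappa(x,y)\,P_x(dy)\le1\qquad\text{for every }x.\tag{10}$$

- If $x\in C_j$, only $r_j$ is nonzero. Its positive answer contributes 1, and its zero answer is left out.
- If $x\in J$, only $r_0$ can be nonzero. It contributes at most $\frac12\cdot2$.
- If $x\in I$, then $r_0=0$. For $j\ge1$, the measure $P_{j,x}^+-P_{j,x}^-$ is carried by $[0,1]$ and has Lebesgue density $k(y-\varphi_j(x))-k(y-\varphi_j(x)-\gamma_j\eta(x))$. By (9), all these densities are at most 1 in absolute value.
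- For all other $x$, every $r_j$ vanishes.

This proves (10).

*The product.* Run a generator with budget $B$ on $n$ independent copies of the random density, with labels $\Lambda_1,\dots,\Lambda_n$. Exactness gives
$$\mathrm E\prod_i\psi(\Lambda_i,X_i)=\gamma^n.$$
Condition on the generator's random numbers and on all the answers it received. The outputs are then fixed. The copies remain independent, each conditioned on its own answers, because every evaluation concerns only one copy. So the conditional expectation is a product of $n$ factors.

The $i$th factor is zero if copy $i$ was never evaluated. Hence $B\ge n$, and only runs that evaluate every copy contribute. In such a run, let $(x_i,y_i)$ be the first evaluation of copy $i$. If it is the only one, the factor is at most $\kappa(x_i,y_i)$ in absolute value. Otherwise the factor is at most $M$, and this happens for at most $B-n$ indices.

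Put $\varepsilon=(\gamma-1)/2\le M$. The absolute value of the product is at most
$$(M/\varepsilon)^{B-n}\prod_i\big(\kappa(x_i,y_i)+\varepsilon\big).$$
A copy keeps its original law until it is first evaluated. By (10), the product of $(\kappa(x_i,y_i)+\varepsilon)/(1+\varepsilon)$ over the copies evaluated so far is therefore a nonnegative supermartingale. Consequently
$$\gamma^n\le(M/\varepsilon)^{B-n}(1+\varepsilon)^n.$$
The theorem follows with $\delta=\log\big(\gamma/(1+\varepsilon)\big)\big/\log(M/\varepsilon)>0$. ∎

## 3. DISCRETE DISTRIBUTIONS

A probability vector $(p_i)$ is T-concave if its support is an interval of integers on which $-1/\sqrt{p_i}$ is concave. As in algorithm SROUD of Leydold [2001], the generator knows $\mu$, $\sum p_i$ and $F(\mu)$, as well as the setup values $p_\mu$ and $p_{\mu-1}$. It can thus choose between $i\ge\mu$ and $i<\mu$ with the correct probabilities. After normalizing, we may assume
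$$p_0=p\ge p_1\ge\cdots,\qquad\sum_{i\ge0}p_i=1,$$
with $p$ known.

**Theorem 11.** *With these data, two further evaluations suffice for every discrete T-concave distribution. For every sufficiently small $p$, one evaluation does not suffice, even for log-concave distributions.*

*Proof.* For the upper bound, apply lemma 3 to $f(x)=p_{\lfloor x\rfloor}$ and round the output down.

The hat is Leydold's, and we verify it briefly. Let $k\ge1$ and $p_k>0$. Let $1/u_i$ interpolate linearly between $p_0^{-1/2}$ and $p_k^{-1/2}$. Then
$$1\ge\sum_{i=0}^ku_i^2\ge u_0u_k+\sum_{i<k}u_iu_{i+1}=(k+1)\sqrt{p\,p_k},$$
where the last sum telescopes. Hence $f(x)\le\min\big(p,\,1/(px^2)\big)$, a hat of area 2.

If $p\ge\frac12$, use the squeeze $p\,\mathbf 1_{[0,1)}$. Otherwise let $\tilde f^{-1/2}$ interpolate the values $p_i^{-1/2}$ linearly, with $\tilde f=0$ beyond the support. Then $\tilde f\le f$, the function $\tilde f$ is T-concave, and
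$$\int\tilde f=\sum_i\sqrt{p_ip_{i+1}}\ge1-p.$$
Put $L=(1-p)/p$. Theorem 1, rescaled, gives $f(x)\ge p(1+x/L)^{-2}$ for $x<L$. Use this squeeze on $[1,L)$, and the constant $p$ on $[0,1)$. Its area is $\frac12-\frac p2+p^2\ge\frac7{16}$.

In both cases $1+\sqrt\sigma+\sigma>2$, so lemma 3 applies with $k=2$.

For the lower bound, take $c=0$ in (3), and consider the vectors
$$P_i=p\,\exp\big(-w_{a,r}(\nu pi)\big),\qquad i\ge0,$$
with $\nu$ determined by $\sum P_i=1$. They are strictly decreasing and strictly log-concave, and they depend continuously on $(a,r)$. So the values of $P_i$ fill an interval $J_i$, of length $d_i\le p$.

Comparing the sum with an integral gives $m_{a,r}\le\nu\le m_{a,r}/(1-p)$. Hence $P_{\lceil x/p\rceil}/p\to f_{a,r}(x)$ as $p\to0$. Lemma 5 and Fatou's lemma now give
$$\liminf_{p\to0}\sum_{i\ge1}d_i\ge G(0)>1.\tag{11}$$

Suppose a generator uses one evaluation. Let it evaluate index $i$ with probability $q_i$, and let $K(i,y;\cdot)$ be its output distribution after the answer $y$. Put
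$$R_i(y)=q_iK(i,y;\cdot)-y\,\delta_i,\qquad\Delta_i(t)=R_i(P_i+t)-R_i(P_i).$$
Small changes with sum zero at three distinct indices $i,j,l\ge1$ keep $P$ in the class. Exactness therefore gives, for small $t$ and $t'$,
$$\Delta_i(t)+\Delta_j(t')+\Delta_l(-t-t')=0.$$
Setting $t'=0$ or $t=0$ shows that $\Delta_i$ and $\Delta_j$ agree near $0$ and are additive there. They are bounded, so they are linear near $0$. Thus $\Delta_i(t)=-t\lambda$ for small $t$, where the finite signed measure $\lambda$ has total mass 1 and does not depend on $i$.

Each $R_i$ is therefore locally affine on the interval $J_i$, and hence affine there. In particular $\lambda$ does not depend on $P$, and
$$q_i\big[K(i,y;\cdot)-K(i,y';\cdot)\big]=(y-y')(\delta_i-\lambda)\qquad(y,y'\in J_i).$$
Evaluate this on $\{j\ne i:\lambda_j>0\}$. With $Z=\sum_j\lambda_j^+\ge1$ we obtain
$$q_i\ge d_i\,(Z-\lambda_i^+)\ge d_i\,(1-\lambda_i^+/Z).$$
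Summing gives $1\ge\sum_{i\ge1}d_i-p$. For small $p$ this contradicts (11). ∎

## 4. COMPUTATIONAL COSTS

The table lists worst-case numbers of evaluations. It excludes the given value $f(\mu)$ and, in the discrete case, $p_\mu$ and $p_{\mu-1}$. By this count, the generator of Devroye [2026] for log-concave densities uses 15. The rejection generators of Leydold [2001] have no finite bound.

| Distributions | $F(\mu)$ | Necessary | Sufficient |
|---|---|---|---|
| T-concave or log-concave, continuous | known | 2 | 2 |
| T-concave or log-concave, discrete | known | 2 | 2 |
| $T_c$-concave with $c\ge c^*$, continuous | known | 1 | 1 |
| T-concave or log-concave, continuous | unknown | 2 | 4 |
| $n$ T-concave densities | known | $(1+\delta)n$ | $\lceil1.71\,n\rceil$ |

The first three rows are exact. We have not closed the gaps in the last two, and we make no claim of optimality for the expected number of evaluations. The counts assume exact real arithmetic, and we report no timings. Leydold's rejection algorithms tolerate bounds on $\int f$ and $F(\mu)$, whereas the generators above need the exact values of the data they use.
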